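# A Short Proof of the Error Bound for Binary Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Binary multidimensional scaling encodes a new query by rounding a least squares solution to signs. Huang and Lin bounded the loss caused by this rounding, assuming that the database codes are independent uniform signs, that the normalized features are fixed, and that a given set of bits passes a threshold test. Their proof estimates the entries of the square root of a Gram matrix and of its inverse. In this paper, we give a shorter proof under the same assumptions. It reads the signs of the solution from two rows of the normal equations and then compares the rounded code with an arbitrary binary code. The only external result used is Hoeffding's inequality. We obtain the same error bound over the same range of parameters, with a smaller bound on the failure probability.**

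***Index Terms*— Hashing, multidimensional scaling, binary least squares, diagonal dominance.**

## I. Introduction

Searching a large collection of images or documents is much cheaper when each item is stored as a short binary string. Hashing methods choose these strings so that Hamming distances reflect the distances between the original features. Once the database has been encoded, each new query needs a code that is consistent with the stored ones.

In *Binary Multidimensional Scaling* (BMDS), due to Huang and Lin [3], the best such code solves a binary least squares problem. Since this problem is hard in general, BMDS solves it over the reals and keeps the signs, which gives the *quantized least squares* (QLS) solution. The main theorem of [3] bounds the difference in objective value between this code and the best one when the database codes are random.

The difficulty is to control the signs of the real solution. The theorem is phrased in terms of the square root $\boldsymbol S$ of a Gram matrix, and the proof in [3] shows by spectral arguments that $\boldsymbol S$ and $\boldsymbol S^{-1}$ are nearly diagonal. It then identifies some bits of the optimal code, identifies the same bits of the QLS code, and expands the difference of the two objective values.

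In this paper, we work with the Gram matrix itself, whose off-diagonal entries are sums of independent signs. Our contributions are as follows:

- We give a self-contained proof of [3, Theorem 1] in its original model of independent uniform code bits and fixed normalized features. It needs no eigenvalue estimates, no Taylor expansions, and no information about the bits of the optimal code.
- Under the same assumptions, we improve the probability estimate. One of the two failure terms in [3] disappears, and the other does not increase.

## II. Related Work

The distance-matching objective of BMDS comes from *Binary Reconstructive Embedding* [4]. The error bound studied here is due to Huang and Lin [3], and theirs is the only earlier proof that we know. We keep the two elementary tail estimates of that proof, [3, (24) and (38)], and derive them again below.

Binary least squares also arises in signal detection. It is well known there that a bit of the optimal solution is determined once its linear coefficient outweighs its interactions with all other bits. This *dominance condition* is used by Ödling *et al.* [5] and by Romano *et al.* [6, Proposition 2], who give further references. Similar rules for fixing variables are classical in pseudo-Boolean optimization [1]. Our Lemma 1 is the routine extension to several bits of the one-bit difference formula [6, (11)].

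Those rules concern the binary optimum, whereas we need the sign of the real least squares solution. Lemma 2 supplies it. Its proof adapts the classical device of examining a coordinate of largest magnitude in a diagonally dominant system, as in Varah's bound [7].

## III. Background

Let $\boldsymbol X\in\mathbb R^{m\times n}$ hold the database features, let $\boldsymbol Y\in\{-1,1\}^{d\times n}$ hold their codes, and let $\boldsymbol x\in\mathbb R^m$ be a query. We take $n\ge d\ge2$. (For $d=1$ the QLS code is trivially optimal.) The query and the columns of $\boldsymbol X$ have unit length, so the entries of $\boldsymbol b=\boldsymbol X^T\boldsymbol x$ lie in $[-1,1]$.

Take a polar decomposition $\boldsymbol Y^T=\boldsymbol Q\boldsymbol S$, where $\boldsymbol Q^T\boldsymbol Q=\boldsymbol I$ and $\boldsymbol S=(\boldsymbol Y\boldsymbol Y^T)^{1/2}$, and put $\tilde{\boldsymbol b}=d\boldsymbol Q^T\boldsymbol b$. Up to an additive constant, the out-of-sample objective $\|\boldsymbol Y^T\boldsymbol y-d\boldsymbol b\|_2^2$ equals

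$$f(\boldsymbol y)=\|\boldsymbol S\boldsymbol y-\tilde{\boldsymbol b}\|_2^2. \tag{1}$$

Let $\boldsymbol y^*$ minimize $f$ over $\{-1,1\}^d$. The QLS code is

$$\hat{\boldsymbol y}=\operatorname{sgn}(\boldsymbol z),\qquad \boldsymbol z=\boldsymbol S^{-1}\tilde{\boldsymbol b}. \tag{2}$$

If $\boldsymbol S$ is singular we use its pseudo-inverse, and $\operatorname{sgn}(0)$ may be either sign. The probability model is that of [3, Assumption 1 and Appendix C].

*Assumption 1:* The entries of $\boldsymbol Y$ are independent and uniform on $\{-1,1\}$, and $\boldsymbol b\in[-1,1]^n$ is a fixed vector.

The threshold test for bit $i$, which is [3, (17)], reads

$$|\tilde b_i|>C_{0i}\triangleq\frac1{S_{ii}}\sum_{j\ne i}\Big(\sum_{k\ne i}|S_{jk}|+|\tilde b_j|\Big)|S_{ij}|+\sum_{k\ne i}|S_{ik}|. \tag{3}$$

Here $S_{ii}>0$, because $\boldsymbol S$ is positive semidefinite and $(\boldsymbol S^2)_{ii}=n$. The error bound, which is [3, (19)], is

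$$\Delta_r\triangleq4\sum_i\Big(\sum_k|S_{ik}|+|\tilde b_i|\Big)\Big(\sum_{k>r}|S_{ik}|\Big)-4\sum_{i>r}S_{ii}^2. \tag{4}$$

For $0<\epsilon<\frac1{2(d-1)}$, Theorem 1 of [3] asserts that if the first $r$ bits satisfy (3), then $f(\hat{\boldsymbol y})-f(\boldsymbol y^*)\le\Delta_r$, with probability at least

$$1-2d(d-1)r\,e^{-n\epsilon^2/2}-2d\sum_{i=1}^r\exp\left(-\frac{C_{0i}^2}{2[(d-1)(2d-1)\tilde C_{3\epsilon}\epsilon]^2}\right), \tag{5}$$

where $\tilde C_{3\epsilon}=d\big(1+2d(d-1)^2\epsilon^2+\tfrac12(d-1)\epsilon\big)$.

Condition (3) depends on $\boldsymbol Y$. As in the proof in [3], the probability is that of an event on which the implication holds, and is not conditioned on (3). The numbers $C_{0i}$ in (5) also depend on $\boldsymbol Y$. Our probability bound is nonrandom and exceeds (5) whatever their values.

We use Hoeffding's inequality [2] in the following form. If $\sigma_1,\dots,\sigma_n$ are independent uniform signs and $a_1,\dots,a_n\in[-1,1]$ are fixed, then for every $\epsilon>0$,

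$$\mathcal P\Big(\Big|\sum_j a_j\sigma_j\Big|>n\epsilon\Big)\le2e^{-n\epsilon^2/2}. \tag{6}$$

## IV. Error Bound From the Normal Equations

### A. Dominant Bits

Define

$$\boldsymbol G=\boldsymbol S^2=\boldsymbol Y\boldsymbol Y^T,\qquad \boldsymbol c=\boldsymbol S\tilde{\boldsymbol b}=d\boldsymbol Y\boldsymbol b,\qquad R_i=\sum_{k\ne i}|G_{ik}|.$$

Then $G_{ii}=n$ and, whether or not $\boldsymbol S$ is singular,

$$\boldsymbol G\boldsymbol z=\boldsymbol c,\qquad f(\boldsymbol y)=\boldsymbol y^T\boldsymbol G\boldsymbol y-2\boldsymbol c^T\boldsymbol y+\|\tilde{\boldsymbol b}\|_2^2. \tag{7}$$

Call bit $i$ *dominant* if $|c_i|>R_i$. We need two deterministic lemmas, whose proofs are in the appendices. The first shows that a dominant bit adds nothing to the error if it has the sign of $c_i$.

*Lemma 1:* If $\boldsymbol u,\boldsymbol v\in\{-1,1\}^d$ differ exactly on the index set $T$, then

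$$f(\boldsymbol u)-f(\boldsymbol v)\le4\sum_{i\in T}(R_i-u_ic_i). \tag{8}$$

The second shows that QLS chooses this sign on the event

$$\mathcal E_i:\qquad |G_{kl}|\le n\epsilon\ \text{ for all }k\ne l,\qquad |c_k|\le dn\epsilon\ \text{ for all }k\ne i. \tag{9}$$

*Lemma 2:* Let $0<\epsilon<\frac1{2(d-1)}$. If $\mathcal E_i$ holds and bit $i$ is dominant, then $z_ic_i>0$, and hence $\hat y_ic_i=|c_i|$.

### B. The Error Bound

By the triangle inequality, every bit that satisfies (3) is dominant. By Hoeffding's inequality, the events $\mathcal E_i$ rarely fail. These two facts lead to the theorem.

*Theorem 1:* Under Assumption 1, fix $r\in\{0,\dots,d\}$ and $0<\epsilon<\frac1{2(d-1)}$, and let

$$N=\min\{(d+2)(d-1)r,\ d(d+1)\}.$$

With probability at least $1-Ne^{-n\epsilon^2/2}$, the following implication holds: if the first $r$ bits satisfy (3), then

$$f(\hat{\boldsymbol y})-f(\boldsymbol y^*)\le4\sum_{i>r}(R_i+|c_i|)\le\Delta_r. \tag{10}$$

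Since $d+2\le2d$, we have $N\le2d(d-1)r$. The probability in Theorem 1 is therefore at least (5), so [3, Theorem 1] follows in full.

### C. Comparison With the Original Proof

Table I lists the steps of the two proofs. The numbers in its middle column refer to [3].

TABLE I
STEPS OF THE TWO PROOFS

| Task | Proof in [3] | Present proof |
|---|---|---|
| Tail estimates | Propositions 1 and 3, with two parameters | Inequality (6), with one parameter |
| Entries of $\boldsymbol S$ and $\boldsymbol S^{-1}$ | Lemma 1 and Proposition 2, by diagonalization, Gershgorin discs and Taylor estimates | Not needed |
| Bits of $\boldsymbol y^*$ | Lemma 2 | Not needed |
| Bits of $\hat{\boldsymbol y}$ | Lemma 3, from Propositions 2 and 3 | Two rows of $\boldsymbol G\boldsymbol z=\boldsymbol c$ |
| Difference of objective values | Expansions (49) and (50) | One identity and the triangle inequality |

## V. Conclusion

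We have derived the QLS error bound of Huang and Lin from the normal equations, the triangle inequality and Hoeffding's inequality, and have improved its probability estimate. Like the original, the result treats the database codes as uniform random signs and the features as fixed. It makes no probabilistic claim about codes learned from those features.

## Appendix A
## Proof of Lemma 1

*Proof:* Write $\boldsymbol u=\boldsymbol q+\boldsymbol p$ and $\boldsymbol v=\boldsymbol q-\boldsymbol p$, where $\boldsymbol p$ is supported on $T$ and $\boldsymbol q$ on its complement. By (7),

$$f(\boldsymbol u)-f(\boldsymbol v)=4\boldsymbol p^T(\boldsymbol G\boldsymbol q-\boldsymbol c)=4\sum_{i\in T}\Big(\sum_{k\notin T}G_{ik}u_iu_k-u_ic_i\Big).$$

For $i\in T$ the inner sum omits $k=i$, so it is at most $R_i$. □

## Appendix B
## Proof of Lemma 2

*Proof:* Negating both $\boldsymbol c$ and $\boldsymbol z$ if necessary, assume that $c_i>R_i$. Suppose that $z_i\le0$, and put $M=\max_k|z_k|$. Row $i$ of $\boldsymbol G\boldsymbol z=\boldsymbol c$ gives

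$$0\le n|z_i|=\sum_{k\ne i}G_{ik}z_k-c_i<R_i(M-1). \tag{11}$$

Since $0\le R_i\le(d-1)n\epsilon<n$, it follows that $M>1$ and $|z_i|<M-1$.

Thus $M=|z_k|$ for some $k\ne i$. The off-diagonal terms of row $k$ involve $z_i$ and $d-2$ other coordinates. Dividing that row by $n$ and using (9), we get

$$M\le d\epsilon+\epsilon(M-1)+(d-2)\epsilon M=(d-1)\epsilon(M+1)<\frac{M+1}2. \tag{12}$$

This contradicts $M>1$. □

## Appendix C
## Proof of Theorem 1

*Proof:* For $k\ne l$, the entry $G_{kl}=\sum_jY_{kj}Y_{lj}$ is a sum of $n$ independent uniform signs. Also, $c_k/d=\sum_jb_jY_{kj}$ with $|b_j|\le1$. By (6), each inequality in (9) fails with probability at most $2e^{-n\epsilon^2/2}$.

One event $\mathcal E_i$ consists of $\binom d2+d-1=\frac12(d+2)(d-1)$ inequalities, and all $d$ events together involve $\binom d2+d=\frac12d(d+1)$. By the union bound, $\mathcal E_1,\dots,\mathcal E_r$ all hold with probability at least $1-Ne^{-n\epsilon^2/2}$. Suppose that they do, and that the first $r$ bits satisfy (3).

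Since $\boldsymbol G=\boldsymbol S^2$ and $\boldsymbol c=\boldsymbol S\tilde{\boldsymbol b}$, the triangle inequality gives, for every $i$,

$$R_i+|c_i-S_{ii}\tilde b_i|\le\sum_j|S_{ij}|\sum_{k\ne i}|S_{jk}|+\sum_{j\ne i}|S_{ij}||\tilde b_j|=S_{ii}C_{0i}. \tag{13}$$

For $i\le r$, this yields $|c_i|-R_i\ge S_{ii}(|\tilde b_i|-C_{0i})>0$. So bit $i$ is dominant, and Lemma 2 gives $R_i-\hat y_ic_i<0$.

Now apply Lemma 1 with $\boldsymbol u=\hat{\boldsymbol y}$ and $\boldsymbol v=\boldsymbol y^*$. The terms with $i\le r$ are negative, and each other term is at most $R_i+|c_i|$. This proves the first inequality in (10).

Finally, (13) also gives

$$\begin{aligned}
R_i+|c_i|&\le S_{ii}(C_{0i}+|\tilde b_i|)=\sum_j|S_{ij}|\Big(\sum_{k\ne i}|S_{jk}|+|\tilde b_j|\Big)\\
&\le\sum_j|S_{ij}|\Big(\sum_k|S_{jk}|+|\tilde b_j|\Big)-S_{ii}^2,
\end{aligned}\tag{14}$$

because the added terms with $k=i$ sum to $\sum_jS_{ij}^2\ge S_{ii}^2$. As $\boldsymbol S$ is symmetric, the right-hand side of (14) summed over $i>r$ equals $\Delta_r/4$. This proves the second inequality in (10). □
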